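# Asymptotic Sufficiency and Spurious Solutions of Penalized Optimality Conditions for the Obstacle Problem with State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Tracking control of the obstacle problem with zero obstacle is considered in dimension $n\le3$. The inequality is replaced by an equation with a cubic penalty (parameter $\varepsilon$), and this equation is penalized in turn (parameter $\delta$). The resulting problem is not convex. We ask whether an arbitrary solution of its necessary conditions approximates the optimal control.

Suppose first that the control is restricted only by a nonpositive lower bound and a bound on its norm. Then, for any feasible closed convex state constraint, every solution gives a lower bound for the exact minimum, and all solutions converge to the optimal pair as $\varepsilon,\delta\to0$. If the domain is Lipschitz and zero is an interior point of the state constraint, the error in the control is $O(\varepsilon^{1/7}+\delta^{1/2})$. The exponent $1/7$ cannot be improved uniformly in the state constraint.

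With a nonnegative upper bound on the control, the order of the limits matters. If the control set is bounded and the state constraint is a ball about zero or is absent, all solutions converge to the optimal pair when $\varepsilon$ tends to zero first. In the opposite order, a one-dimensional example has local minimizers with a nonoptimal limit.

**Keywords** Global optimality • Obstacle problem • Penalty method • Spurious solutions • State constraints

**Mathematics Subject Classification.** Primary 49K20, Secondary 49J40, 49M37

## 1 Introduction

Control problems for elliptic variational inequalities have a long history (see [1, 2], and [3, 4] for state constraints). They are usually approximated by smooth problems. Serovajsky [4] uses two approximations for the obstacle problem with a convex state constraint. A cubic penalty turns the inequality into an equation, and the method of Lions [5] moves this equation into the functional. The aim, following Warga [6], is a minimizing sequence.

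The convergence theorems of [4] concern global minimizers of the approximate problems. What one computes, however, is some solution of their necessary conditions of optimality, and the approximate problems are not convex. This raises a question. *Does every solution of the necessary conditions approximate the optimal control?*

The general theory does not suggest a positive answer. Passing to the limit in penalized optimality systems gives conditions of C-stationarity type (see [7–9]). These are weak in our setting: without constraints, the zero control is C-stationary for every target. Convergence rates are known for approximations of local solutions [8]. Two results are closer to ours.

- Christof and Wachsmuth [10] showed that for a subharmonic obstacle the *unpenalized* problem reduces to a convex one. The penalized problem does not inherit this convexity (Proposition 2.2).
- Ahmad Ali, Deckelnick and Hinze [11] treat the cubic penalty for a general obstacle, after discretization and without constraints. They prove global optimality of stationary points and of their limits *provided* the computed adjoint state satisfies a certain inequality.

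We start, as in [11], from an exact expansion of the functional at a stationary point. The new ingredient is an estimate of its remainder that needs no condition on the adjoint state. If the control has no pointwise upper bound, it shows that every stationary value lies below the exact minimum, and that all stationary points converge to the optimal pair. No constraint qualification and no relation between the two parameters are needed (Sect. 3). In Sect. 4 we find the rate under a Slater condition.

In Sect. 5 we admit upper bounds, which include controls acting on a subdomain. The two penalties then do not commute. The order of limits used in [4] can produce spurious local minimizers, whereas the opposite order cannot when the control set is bounded and the state constraint is a ball about zero.

## 2 Problem Statement

Let $\Omega\subset\mathbb R^n$ be open and bounded, $n\le3$. By $(\cdot,\cdot)$ and $\|\cdot\|$ we denote the scalar product and the norm of $L_2(\Omega)$, and $y^\pm=\max(\pm y,0)$. The space
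$$D=\{y\in H_0^1(\Omega)\mid \Delta y\in L_2(\Omega)\}$$
with the norm $\|\Delta y\|$ is embedded continuously in $L_\infty(\Omega)$ and $H^2_{loc}(\Omega)$, and compactly in $H_0^1(\Omega)$.

Let $Z$ be the cone of nonnegative functions in $H_0^1(\Omega)$. The state $y\in Z$ corresponding to a control $v\in L_2(\Omega)$ is defined by
$$(\nabla y,\nabla(z-y))\ge(v,z-y)\quad\forall z\in Z.\tag{1}$$
It is known (see [12]) that $y\in D$ and $-\Delta y=v$ a.e. on $\{y>0\}$, while $\Delta y=0$ a.e. on $\{y=0\}$.

We consider control sets of the form
$$V=\{v\in L_2(\Omega)\mid \alpha\le v\le\gamma,\ \|v\|\le R\},\tag{2}$$
where $\alpha\le0\le\gamma$ are measurable functions, possibly infinite, and $0<R\le\infty$. Let $Y\subset H_0^1(\Omega)$ be closed and convex. By $U$ denote the set of pairs $(v,y)\in V\times Y$ satisfying (1). We always suppose $U\ne\emptyset$. For $y_\partial\in L_2(\Omega)$ and $\chi>0$ put
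$$I(v,y)=\tfrac12\|y-y_\partial\|^2+\tfrac\chi2\|v\|^2 .$$

**Problem P1** *Find the minimum $I_*$ of $I$ on $U$.*

The following observation is due to Christof and Wachsmuth [10].

**Lemma 2.1** *Problem P1 has a unique solution $(v_*,y_*)$, and $-\Delta y_*=v_*$.*

*Proof* If $(v,y)\in U$, then $u=-\Delta y=v\mathbf 1_{\{y>0\}}$ belongs to $V$. Moreover $(u,y)\in U$, and $I(u,y)<I(v,y)$ unless $u=v$. So it suffices to minimize the strongly convex functional $I(-\Delta z,z)$ on the nonempty closed convex set $\{z\in D\cap Y\cap Z\mid-\Delta z\in V\}$. □

For $\varepsilon>0$ let $\beta(y)=\varepsilon^{-1}\min(y,0)^3$. Given $y\in D$, we write $\beta,\beta',\beta''$ for the values of this function and its derivatives at $y$, and put
$$w=-\Delta y+\beta,\qquad Lh=-\Delta h+\beta'h .$$
The operator $L:D\to L_2(\Omega)$ is symmetric and bijective. Since $(w,\beta)=\|\beta\|^2+\int\beta'|\nabla y|^2dx$, we have
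$$\|\beta\|^2\le(w,\beta),\qquad\|\Delta y\|\le2\|w\|,\qquad\|y^-\|_{L_6}^3\le\varepsilon\|w\|.\tag{3}$$

**Problem P2** *For $\delta>0$, minimize $I(v,y)+\frac1{2\delta}\|-\Delta y+\beta(y)-v\|^2$ on $V\times(Y\cap D)$.*

This is the doubly penalized problem of [4], with the sign of $\beta$ taken from the penalized state equation. It is solvable by (3) and the direct method. Each of its local minimizers, together with $q=(w-v)/\delta$, satisfies
$$(\chi v-q,u-v)\ge0\quad\forall u\in V,\tag{4}$$
$$(y-y_\partial,z-y)+(q,L(z-y))\ge0\quad\forall z\in Y\cap D,\tag{5}$$
$$-\Delta y+\beta(y)=v+\delta q.\tag{6}$$

By a *solution* we mean any triple $(v,y,q)\in V\times(Y\cap D)\times L_2(\Omega)$ satisfying (4)–(6). We also allow $\delta=0$, which corresponds to keeping the penalized equation as a constraint. The *value* and the *error* of a triple are
$$J=I(v,y)+\tfrac\delta2\|q\|^2,\qquad \|v-v_*\|+\|\nabla(y-y_*)\|+|J-I_*|.$$
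By $E(\varepsilon,\delta)$ denote the supremum of the errors of all solutions (zero if there are none). Our question is whether $E(\varepsilon,\delta)\to0$.

For fixed parameters the conditions (4)–(6) are not sufficient, even without constraints. General nonuniqueness results of this kind can be found in [13].

**Proposition 2.2** *Let $\Omega=(-1,1)$, $V=L_2(\Omega)$, $Y=H_0^1(\Omega)$. For any $\varepsilon,\delta,\chi>0$ there is a smooth $y_\partial$ for which some solution is not a local minimizer of Problem P2.*

*Proof* Minimization in $v$ leaves $F(y)=\frac12\|y-y_\partial\|^2+\frac\theta2\|w\|^2$, where $\theta=\chi/(1+\chi\delta)$. Fix $h\in C_c^\infty(\Omega)$ with $h=x$ near zero. For a smooth $y\le0$ supported near zero, integration by parts gives
$$F''(y)[h,h]=\|h\|^2+\theta\|h''\|^2+\theta\int\Big[\frac{15}{\varepsilon^2}x^2y^4+\frac6\varepsilon(x^2y'^2-y^2)\Big]dx .$$
Choose $0\le\eta\in C_c^\infty(\mathbb R)$ with $\int x^2\eta'^2<\int\eta^2$, for example close to $e^{-|x|}$. Put $y=-\tau\sqrt\varepsilon\,d^{-1}\eta(x/d)$. For small fixed $\tau>0$ the integral equals $-c/d$ with $c>0$. So $F''(y)[h,h]<0$ for small $d$. The point $y$ is stationary for $y_\partial=y+\theta Lw$. □

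## 3 Sufficiency of the Conditions in the Limit

We begin with the property of the cubic penalty on which the results rest.

**Lemma 3.1** *Let $y\in D$, $z\in D\cap Z$, $u=-\Delta z$ and $\rho=\beta+\beta'(z-y)$. Then $\rho\ge0$, $L(z-y)=u-w+\rho$, and*
$$(w,\beta'z)\le(\beta,u),\tag{7}$$
$$(w,\rho)\le(\beta,u-w)-\|\beta\|^2\le\tfrac14\|u-w\|^2.\tag{8}$$

*Proof* Since $\beta'y=3\beta$, we have $\rho=\beta'z-2\beta\ge0$. The formula for $L(z-y)$ follows from the definitions. The functions $\beta$ and $\beta'z$ belong to $H_0^1(\Omega)$, so
$$(w,\beta'z)=(\nabla\beta,\nabla z)+\int_\Omega z\big(\beta''|\nabla y|^2+\beta\beta'\big)dx .$$
The first term equals $(\beta,u)$. The second is nonpositive, because $\beta,\beta''\le0\le\beta'$. This proves (7). Hence
$$(w,\rho)\le(\beta,u)-2(w,\beta)=(\beta,u-w)-(w,\beta),$$
and (8) follows from (3). □

**Lemma 3.2** *If $v\in V$ satisfies (4), then there is a number $\kappa$, $\chi\le\kappa\le\max(\chi,\|q\|/R)$, such that*
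$$v=\min\{\gamma,\max\{\alpha,q/\kappa\}\},\tag{9}$$
$$\tfrac\chi2\big(\|u\|^2-\|v\|^2\big)\ge(q,u-v)+\tfrac\kappa2\|u-v\|^2\quad\forall u\in V.\tag{10}$$

*Proof* The constraint $\|u\|\le R$ has the Slater point $0$. So there is a Lagrange multiplier $\kappa-\chi\ge0$, vanishing if $\|v\|<R$, such that $(\kappa v-q,u-v)\ge0$ for all $u\in L_2(\Omega)$ between $\alpha$ and $\gamma$. This is (9). It also gives (10) with $\kappa$ in place of $\chi$ on the left. It remains to use $(\kappa-\chi)(\|u\|^2-\|v\|^2)\le0$ for $u\in V$. The choice $u=0$ gives $\kappa\|v\|^2\le(q,v)$, which bounds $\kappa$. □

In particular, every solution satisfies $qw\ge0$ and $|w|\le(\chi^{-1}+\delta)|q|$.

**Theorem 3.3** *Let $\gamma=+\infty$. For all $\varepsilon>0$ and $\delta\ge0$, every solution satisfies*
$$J+\tfrac12\|y-y_*\|^2+\tfrac\chi4\|v-v_*\|^2+\tfrac\delta4\|q\|^2\le I_*.\tag{11}$$

*Proof* Apply Lemma 3.1 with $z=y_*$ and $u=v_*$. By (5) and (6),
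$$(y-y_\partial,y_*-y)+(q,v_*-v)\ge\delta\|q\|^2-(q,\rho).\tag{12}$$
Expanding the first term of $I$ and using (10), we get
$$I_*-I(v,y)\ge\tfrac12\|y-y_*\|^2+\tfrac\kappa2\|v-v_*\|^2+\delta\|q\|^2-(q,\rho).\tag{13}$$
Since $\gamma=+\infty$, formula (9) gives $v\ge q/\kappa$. Hence
$$q\le\theta w,\qquad\theta=(\kappa^{-1}+\delta)^{-1}.\tag{14}$$
Using $\rho\ge0$, (8) and the Cauchy–Schwarz inequality, we obtain
$$(q,\rho)\le\tfrac\theta4\|v_*-v-\delta q\|^2\le\tfrac\kappa4\|v-v_*\|^2+\tfrac\delta4\|q\|^2 .$$
Substitution in (13) gives (11). □

**Lemma 3.4** *Let $\gamma$ be arbitrary and $\varepsilon_k,\delta_k\to0$. Suppose the triples $(v_k,y_k,q_k)\in V\times(Y\cap D)\times L_2(\Omega)$ satisfy (6) and (11) with these parameters. Then their errors tend to zero.*

*Proof* By (11), the sequences $v_k$ and $\delta_k\|q_k\|^2$ are bounded, so $\delta_kq_k\to0$. By (3), a subsequence satisfies $v_k\to v_0$ weakly in $L_2(\Omega)$ and $y_k\to y_0$ in $H_0^1(\Omega)$, with $v_0\in V$ and $y_0\in Y\cap Z$. For $z\in Z$ we have
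$$(\nabla y_k,\nabla(z-y_k))-(w_k,z-y_k)=-(\beta(y_k),z-y_k)\ge0 .$$
Passing to the limit gives $(v_0,y_0)\in U$. Thus $I_*\le I(v_0,y_0)\le\liminf J_k$. Now (11) shows that $J_k\to I_*$, $v_k\to v_*$ and $y_0=y_*$. This applies to every subsequence, which proves the lemma. □

Theorem 3.3 and Lemma 3.4 give the answer to our question.

**Theorem 3.5** *Let $\gamma=+\infty$. For every closed convex $Y$ with $U\ne\emptyset$ we have $E(\varepsilon,\delta)\to0$ as $(\varepsilon,\delta)\to(0,0)$.*

*Remark 3.6* Inequality (11) is also a computable error estimate. Any solution and any admissible pair $(u,z)\in U$ give
$$J\le I_*\le I(u,z),\qquad\|v-v_*\|^2\le4\chi^{-1}\big(I(u,z)-J\big).$$

*Remark 3.7* The lower bound depends on the power in the penalty. For $\beta=-\varepsilon^{-1}(y^-)^p$ with $p>2$, the proof of (8) gives $(w,\rho)\le\|u-w\|^2/(4p-8)$. So $J\le I_*$ remains true for $p\ge5/2$.

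It is false for $1<p<2$. Take $n=1$, $\varepsilon=\chi=1$, $\delta=0$ and no constraints. Let $e\ge0$ be a cut-off function that equals $1$ on an interval $B$ and whose positive powers are smooth. Put $t=me$, where $m$ is smooth, $p/2\le m\le1$, and $m=1$ outside $B$. Then $y=-t$ is stationary for $y_\partial=y+Lw$. For $z=e-t\ge0$ and $u=-z''$ we have
$$I(u,z)-J=\tfrac12\|e\|^2+\tfrac12\|t^p-e''\|^2-(w,\rho),$$
$$(w,\rho)=p\int_B(t-p+1)t^{p-2}t'^2dx+O(1).$$
Hence $I(u,z)<J$ if $m$ oscillates fast enough.

## 4 Rate of Convergence

In Lemma 4.1 and Theorem 4.2 we suppose that
$$\gamma=+\infty,\qquad\partial\Omega\text{ is Lipschitz},\qquad Y\supset\{y\mid\|\nabla y\|\le r\}\text{ for some }r>0,\tag{15}$$
and that $0<\varepsilon\le1$, $0\le\delta\le1$. The constants $C$ depend only on $\Omega,\chi,R,r$ and $\|y_\partial\|$.

**Lemma 4.1** *For every solution, $q\in H_0^1(\Omega)$ and $\|\nabla q\|+\kappa\le C$. Moreover, there is $\hat y\in Y\cap Z$ with $\|\nabla(\hat y-y)\|\le C\varepsilon^{2/7}$.*

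*Proof* We have $J\le I_*\le I(0,0)$. So $w$ is bounded in $L_2(\Omega)$ and $y$ is bounded in $D$. By (14) and (3), $(q,\beta)\ge\theta(w,\beta)\ge0$. Therefore $(q,Ly)=(q,w)+2(q,\beta)\ge0$.

Taking $z=\pm rh/\|\nabla h\|$ in (5), we get $|(q,Lh)|\le C\|\nabla h\|$ for all $h\in D$. As $L$ maps $D$ onto $L_2(\Omega)$, the function $q$ is the $H_0^1$-solution of $Lq=g$ for some $g$ with $\|g\|_{H^{-1}}\le C$. Thus
$$\|\nabla q\|^2+\int_\Omega\beta'q^2dx\le C,$$
and Lemma 3.2 bounds $\kappa$.

Put $t=y^-$ and $d=\varepsilon^{1/7}$. Since $|w|\le C|q|$, we have $\|tw\|\le C\varepsilon^{1/2}$. Testing $-\Delta y+\beta=w$ with $-t^5$ gives
$$5\int_\Omega t^4|\nabla t|^2dx+\varepsilon^{-1}\|t^4\|^2\le\|tw\|\,\|t^4\| .$$
Hence
$$\|t^4\|\le C\varepsilon^{3/2},\qquad\int_\Omega t^4|\nabla t|^2dx\le C\varepsilon^2.\tag{16}$$

Let $\Omega_d$ be the set of points of $\Omega$ at distance less than $d$ from $\partial\Omega$, so that $|\Omega_d|\le Cd$. Take a Lipschitz function $0\le\eta\le1$ with $\eta=1$ on $\Omega_d$, $\eta=0$ outside $\Omega_{2d}$, and $|\nabla\eta|\le1/d$. Testing with $-t\eta^2$ and using Hölder's inequality, we find
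$$\int_{\Omega_d}|\nabla t|^2dx\le\frac4{d^2}\int_{\Omega_{2d}}t^2dx+2\int_{\Omega_{2d}}t|w|\,dx\le C\big(d^{-2}\varepsilon^{3/4}d^{3/4}+\varepsilon^{1/2}d^{1/2}\big)\le Cd^4 .$$

Define
$$\zeta=d^{5/2}\min\{1,\operatorname{dist}(x,\partial\Omega)/d\},\qquad\varphi=\max(t,\zeta)\in H_0^1(\Omega).$$
Then $\|\nabla\zeta\|^2\le Cd^4$. By (16), the integral of $|\nabla t|^2$ over $\{t>d^{5/2}\}$ is at most $C\varepsilon^2d^{-10}=Cd^4$. Therefore $m:=\|\nabla\varphi\|\le Cd^2$.

The function $\hat y=r(y+\varphi)/(r+m)$ is nonnegative. It is a convex combination of $y$ and $r\varphi/m$, so it belongs to $Y$. It satisfies the required estimate. □

**Theorem 4.2** *Under assumption (15), every solution satisfies*
$$0\le I_*-J\le C(\varepsilon^{2/7}+\delta),\qquad\|v-v_*\|\le C(\varepsilon^{1/7}+\delta^{1/2}).$$

*Proof* We first construct a multiplier for Problem P1. Take solutions of Problem P2 for a sequence $\varepsilon,\delta\to0$. By Theorem 3.5 and Lemma 4.1, along a subsequence $w\to v_*$ in $L_2(\Omega)$, $q\to q_*$ weakly in $H_0^1(\Omega)$, and $\kappa\to\kappa_*$. Also $\beta=w+\Delta y\to0$ weakly in $L_2(\Omega)$. In the limit, $q_*\le\kappa_*v_*$, and (10) holds for $(v_*,q_*,\kappa_*)$.

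For $z\in D\cap Y\cap Z$ and $u=-\Delta z$, inequalities (14) and (8) give $(q,\rho)\le\theta(\beta,u-w)\to0$. Passing to the limit in (5), we obtain
$$\ell(z-y_*)\ge0,\qquad\text{where }\ \ell(h)=(y_*-y_\partial,h)+(\nabla q_*,\nabla h).$$
This extends to all $z\in Y\cap Z$. Indeed, $\tau z$ is interior to $Y$ for $0<\tau<1$, and nonnegative test functions are dense in $Z$.

Now take any solution. By Lemma 4.1,
$$\ell(y-y_*)\ge\ell(y-\hat y)\ge-C\varepsilon^{2/7}.$$
We have $v-v_*=-\Delta(y-y_*)+\beta-\delta q$. So (10) for $(v_*,q_*,\kappa_*)$ yields
$$I(v,y)-I_*\ge\ell(y-y_*)+(q_*,\beta)-\delta(q_*,q)+\tfrac{\kappa_*}2\|v-v_*\|^2 .$$
Since $\beta\le0$, we get from (3)
$$(q_*,\beta)\ge\kappa_*(v_*,\beta)\ge\kappa_*\big[(v_*-w,\beta)+\|\beta\|^2\big]\ge-\tfrac{\kappa_*}4\|v_*-w\|^2\ge-\tfrac{\kappa_*}2\big(\|v-v_*\|^2+\delta^2\|q\|^2\big).$$
Thus $I_*-I(v,y)\le C(\varepsilon^{2/7}+\delta)$. Both assertions now follow from (11). □

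The exponents of $\varepsilon$ are exact for estimates that depend on $Y$ only through $r$.

**Theorem 4.3** *Let $\Omega=(0,1)$, $\chi=1$, $V=L_2(\Omega)$, $\delta=0$. There are a smooth $y_\partial$ and numbers $r,c>0$ with the following property. For every small $\varepsilon$ there exist a set $Y$ satisfying (15) and a solution such that*
$$\|v-v_*\|\ge c\varepsilon^{1/7},\qquad I_*-J\ge c\varepsilon^{2/7}.$$

*Proof* Fix nonnegative functions $\phi\in C_c^\infty(\frac12,1)$ and $\eta\in C_c^\infty(0,1)$ with $\|\phi\|=1$ and $\eta\ne0$. Put $y_\partial=2\phi+\phi''''$. The convex functional $I(-z'',z)$ has gradient $-\phi$ at $\phi$. So $\phi$ minimizes it on the half-space $(\phi,z)\le1$.

Let $d=\varepsilon^{1/7}<\frac12$, $\eta_d=d^{5/2}\eta(x/d)$ and $s=Kd^2$, where $K$ is chosen below. Define
$$y=(1+s)\phi-\eta_d,\qquad v=q=-y''+\beta(y)=-(1+s)\phi''+d^{1/2}(\eta''-\eta^3)(x/d).$$
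Then
$$G:=y-y_\partial+Lq=-\phi+s(\phi+\phi'''')+m_d,$$
where $m_d$ is supported in $(0,d)$ and $|m_d|\le Cd^{-3/2}$, with $C$ independent of $K$ and $d$. Put $\nu=s\eta_d/\|\eta_d\|^2\ge0$ and
$$Y=\{z\in H_0^1(\Omega)\mid(\phi+\nu,z)\le1,\ (G,z-y)\ge0\}.$$
We have $(\phi+\nu,y)=1$. So $y\in Y$, and $(v,y,q)$ is a solution.

Next, $(\phi+\nu,\phi)=1$ and
$$(G,\phi-y)=s-s^2(1+\|\phi''\|^2)+(m_d,\eta_d)\ge Kd^2-CK^2d^4-Cd^2 .$$
This is nonnegative if we fix $K$ large and then take $d$ small. Hence $\phi\in Y\cap Z\subset\{z\mid(\phi,z)\le1\}$, and therefore $y_*=\phi$.

The functions $m_d$ and $\nu$ are $O(d^{-3/2})$ and are supported in $(0,d)$. They are bounded in $H^{-1}(\Omega)$, since $|z(x)|\le\sqrt x\,\|z'\|$. Also $(G,y)=-1+O(d^2)$. So $Y$ contains a ball about zero of radius independent of $\varepsilon$.

Finally, $\|v-v_*\|\ge d\,\|\eta''-\eta^3\|$, and $\eta''-\eta^3\ne0$ because its integral is negative. The estimate for $J$ follows from (11). □

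## 5 Upper Bounds on the Control and the Order of the Limits

Inequality (14) is lost when $\gamma$ is finite. In this section we suppose that
$$V\text{ is bounded},\qquad Y=\{y\in H_0^1(\Omega)\mid\|\nabla y\|\le r\},\quad0<r\le\infty.\tag{17}$$
We use two known facts.

- *Kato's inequality* [14]: if $f\in H^2_{loc}(\Omega)$, then $\Delta f^+\ge\mathbf 1_{\{f>0\}}\Delta f$ in the sense of distributions.
- *Locality of the Laplacian* [15, Theorem 1.1]: if $f\in L_{1,loc}(\Omega)$ and $\Delta f$ is a locally finite measure, then the absolutely continuous part of $\Delta f$ vanishes a.e. on $\{f=0\}$. For $n=1$, apply this after adding a dummy variable.

**Lemma 5.1** *Let (17) hold, $\varepsilon_k\to0$ and $\delta_k\to\delta_0\in[0,1]$. Suppose that either $\delta_0>0$, or $\gamma$ is lower semicontinuous and positive a.e. Then any corresponding sequence of solutions has a subsequence converging in $L_2(\Omega)\times D\times L_2(\Omega)$. Its limit satisfies $v_0\in V$, $y_0\in Y\cap Z$, $-\Delta y_0=v_0+\delta_0q_0$, and inequality (11) with $\delta=\delta_0$.*

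*Proof* We omit the index $k$ and pass to subsequences without mention.

*Step 1: compactness.* By (5) and the Lagrange multiplier rule, $q\in D$ and
$$Lq=g:=y_\partial-y+\lambda\Delta y,\tag{18}$$
where $\lambda\ge0$, and $\lambda=0$ if $\|\nabla y\|<r$. Put $\Lambda=1+\|y\|+\lambda\|\nabla y\|$. Testing (18) with $q$ gives $\|\nabla q\|^2+\int\beta'q^2dx\le C\Lambda^2$. Since $\beta^2=\frac13\varepsilon^{1/3}\beta'|\beta|^{4/3}$, we obtain
$$(|q|,|\beta|)\le C\Lambda\varepsilon^{1/6}\|\beta\|^{2/3}.\tag{19}$$

If $\|\beta\|>\|v\|$, then $\delta(q,\beta)=(w-v,\beta)>0$ by (3). Otherwise $\|\beta\|\le C$, because $V$ is bounded. In both cases $(q,\beta)\ge-C\Lambda\varepsilon^{1/6}$. Testing (18) with $y$ and using $qw\ge0$, we get
$$\|y\|^2+\lambda\|\nabla y\|^2\le(y_\partial,y)+C\Lambda\varepsilon^{1/6}.$$
As $\|\nabla y\|=r$ whenever $\lambda>0$, the numbers $\Lambda$ and $\lambda$ are bounded. Hence $\|\nabla q\|$, $\kappa$, $\|w\|$ and $\|\beta\|$ are bounded. By (3) and (19), $\|\beta\|^2\le C(|q|,|\beta|)\to0$.

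We may assume that $\lambda\to\lambda_0$, and that $q\to q_0$ weakly in $H_0^1(\Omega)$, strongly in $L_2(\Omega)$ and a.e. By (4), $v$ is the projection of $q/\chi$ onto $V$, so it converges strongly. Then $w\to w_0=v_0+\delta_0q_0$ in $L_2(\Omega)$, $y\to y_0\ge0$ in $D$, and $g\to g_0$ in $L_2(\Omega)$.

By (9),
$$w\ge-Cq^-\ \text{ everywhere},\qquad w\ge\delta q+\min(\gamma,q/C)\ \text{ on }\{q\ge0\}.\tag{20}$$
Under either hypothesis it follows that $w_0>0$ a.e. on $\{q_0>0\}$. But $w_0=-\Delta y_0=0$ a.e. on $\{y_0=0\}$. Thus
$$q_0\le0\quad\text{a.e. on }\{y_0=0\}.\tag{21}$$

*Step 2: the limits of $\beta'q^\pm$.* Kato's inequality and (18) give $\beta'q^\pm\le\Delta q^\pm+g^\pm$. So $\beta'q^\pm$ converge weakly to nonnegative Radon measures $\sigma_\pm$ on $\Omega$, and $\sigma_-\le\Delta q_0^-+g_0^-$. In particular, $\Delta q_0^-$ is a measure. By locality, the density $s_-$ of the absolutely continuous part of $\sigma_-$ satisfies
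$$s_-\le g_0^-\quad\text{a.e. on }\{q_0=0\}.\tag{22}$$

For $\tau\ge0$ and $M>0$, apply Kato's inequality to $f=q-\tau-My$. We have $\Delta f=\beta'q-g+M(w-\beta)$. On $\{f>0\}$ we have $q^-\le My^-$, hence $\beta'q^-\le3M|\beta|$ and $w\ge-CMy^-$. Also $\{y<0,\ q>\tau\}\subset\{f>0\}$. Therefore
$$\beta'q\mathbf 1_{\{q>\tau\}}\le\Delta f^++g^+\mathbf 1_{\{f>0\}}+3M|\beta|+CM^2y^- .$$
For $0\le\varphi\in C_c^\infty(\Omega)$ this gives
$$\limsup_{k\to\infty}\int_{\{q>\tau\}}\beta'q\varphi\,dx\le\int_\Omega(q_0-\tau-My_0)^+\Delta\varphi\,dx+\int_{\{q_0\ge\tau+My_0\}}g_0^+\varphi\,dx .$$
Let $M\to\infty$. By (21) the first integral tends to zero. The second tends to the integral over $\{y_0=0,\ q_0\ge\tau\}$. Using (21) again, we conclude that
$$\beta'q\mathbf 1_{\{q>\tau\}}\to0\ \text{ in }L_{1,loc}(\Omega)\ \text{ for }\tau>0,\qquad\sigma_+\le g_0^+\mathbf 1_{\{q_0=0\}}\,dx.\tag{23}$$

*Step 3: $\sigma_+=0$.* Put $O=\Omega$ if $\delta_0>0$, and $O=\{\gamma>0\}$ otherwise. This is an open set of full measure in $\Omega$. Let $B$ be a ball with $\overline B\subset O$. By (20), there are $c,\tau>0$ such that for large $k$
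$$w\ge cq^+-cq\mathbf 1_{\{q>\tau\}}-Cq^-\quad\text{in }B.$$
Multiply this by $\beta'\varphi$, where $0\le\varphi\in C_c^\infty(B)$, and integrate. By (7), $(w,\beta'\varphi)\le(\beta,-\Delta\varphi)\to0$. Together with (23), this gives $c\sigma_+\le C\sigma_-$ in $B$.

By (22) and (23), the measure $\sigma_+$ is absolutely continuous, and its density in $B$ is at most $\min(g_0^+,Cg_0^-/c)=0$. Hence $\sigma_+=0$.

*Step 4: the limit inequality.* By (18), $-\Delta q_0-g_0=\sigma_-\ge0$. Therefore $(\nabla q_0,\nabla y_*)\ge(g_0,y_*)$. Also
$$(\nabla q,\nabla y)-(g,y)=-3(q,\beta)\to0 .$$
Finally, $\lambda_0(\Delta y_0,y_*-y_0)\ge0$, since $\|\nabla y_0\|=r\ge\|\nabla y_*\|$ when $\lambda_0>0$. Combining these relations, we get
$$(q_0,v_*-w_0)\ge(g_0,y_*-y_0)\ge(y_\partial-y_0,y_*-y_0).$$
This is (12) without its last term. Inequality (10) passes to the limit. So (13) holds without its last term, and this implies (11). □

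**Theorem 5.2** *Let (17) hold.*

*(i) For arbitrary measurable bounds $\alpha\le0\le\gamma$,*
$$\lim_{\delta\to0}\ \limsup_{\varepsilon\to0}E(\varepsilon,\delta)=0 .$$

*(ii) If $\gamma$ is lower semicontinuous and positive a.e., then $E(\varepsilon,\delta)\to0$ as $(\varepsilon,\delta)\to(0,0)$.*

*Proof* Suppose (i) is false. Then Lemma 5.1 gives, for some sequence $\delta_j\to0$, limit triples whose errors are bounded away from zero. They satisfy (11). They also satisfy (6) for every $\varepsilon$, because their states are nonnegative. This contradicts Lemma 3.4.

For (ii), apply Lemma 5.1 with $\delta_0=0$. Every limit pair belongs to $U$, so by (11) it equals $(v_*,y_*)$. The values converge because $q$ is bounded. □

The limits in (i) cannot be interchanged.

**Theorem 5.3** *Let $\Omega=(-1,1)$, $\chi=1$, $V=\{v\mid|v|\le\mathbf 1_{(-1,0)}\}$ and $Y=\{y\mid\|y'\|\le1\}$. For every $N\in\mathbb N$ there are $y_\partial\in C_c^\infty(0,1)$ and $c,C>0$ such that:*

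*(a) the pair $(0,0)$ is not a local minimizer of Problem P1;*

*(b) for $0<\varepsilon\le c$ and $0<\delta\le c\sqrt\varepsilon$, Problem P2 has at least $N$ local minimizers with $\|v\|+\|y\|\le C\varepsilon^{1/4}$.*

*In particular,*
$$\liminf_{\varepsilon\to0}\ \liminf_{\delta\to0}E(\varepsilon,\delta)\ge\|v_*\|>0 .$$

*Proof* For $s>0$ let $T_s$ solve $T''=T^3$ on $(0,1)$ with $T(0)=s$, $T(1)=0$. Then $0\le T_s\le s$ and $T_s'(1)=-\tau_s^2$, where the numbers $\tau_s>0$ are distinct for distinct $s$. Near $x=1$,
$$T_s(x)=\sum_{i\ge0}c_i\tau_s^{4i+2}(1-x)^{4i+1},$$
where $c_0=1$ and $4i(4i+1)c_i=\sum_{j+k+l=i-1}c_jc_kc_l$. All $c_i$ are positive. By the Vandermonde determinant, the functions $1-x,T_1,\dots,T_{2N+1}$ are linearly independent. So we can choose $y_\partial\in C_c^\infty(0,1)$ with
$$(y_\partial,1-x)=1,\qquad(y_\partial,T_j)=(-1)^{j+1},\quad j=1,\dots,2N+1 .$$

For small $t>0$ the control $t\mathbf 1_{(-1,0)}$ is admissible, and its state equals $t(1-x)/4$ on $(0,1)$. It gives the value $I(0,0)-t/4+O(t^2)$. This proves (a).

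To prove (b), write $y=\sqrt\varepsilon\,\tilde y$, $v=\sqrt\varepsilon\,\tilde v$ and $f=-\tilde y''+\min(\tilde y,0)^3-\tilde v$. The functional of Problem P2 equals $I(0,0)+\sqrt\varepsilon\,\Phi$, where
$$\Phi=-(y_\partial,\tilde y)+\frac{\sqrt\varepsilon}2\big(\|\tilde y\|^2+\|\tilde v\|^2\big)+\frac{\sqrt\varepsilon}{2\delta}\|f\|^2 .$$
Suppose $s=-\tilde y(0)>0$. Since $\tilde v=0$ on $(0,1)$, monotonicity of the equation gives $\|\tilde y+T_s\|_{L_2(0,1)}\le\|f\|$. If $\delta\le\sqrt\varepsilon/\|y_\partial\|^2$, then Young's inequality yields
$$\Phi\ge(y_\partial,T_s)-\frac12+\frac{\sqrt\varepsilon}2\big(\|\tilde y\|^2+\|\tilde v\|^2\big).\tag{24}$$

For $j=1,\dots,N$, minimize $\Phi$ under the additional closed convex constraint $2j-1\le s\le2j+1$. A minimizer exists, as for Problem P2. By (24), $\Phi\ge\frac12$ when $s=2j\pm1$.

On the other hand, extend $-T_{2j}$ to a smooth function $\tilde y$ on $[-1,1]$ with $\tilde y(-1)=0$, and define $\tilde v$ by $f=0$. For small $\varepsilon$ the corresponding pair $(v,y)$ belongs to $V\times Y$, and $\Phi=-1+O(\sqrt\varepsilon)<0$.

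So the minimizer has $2j-1<s<2j+1$ and is a local minimizer of Problem P2. These $N$ minimizers are distinct. For each of them, $\Phi<0$ and (24) give $\|v\|^2+\|y\|^2\le C\sqrt\varepsilon$. □

Thus, for a control acting on a subdomain, the second penalty is more than a way to remove the state equation. Under (17), keeping it positive while $\varepsilon\to0$ eliminates spurious limits. In the example they appear once $\delta$ is a small multiple of $\sqrt\varepsilon$.

Theorems 3.3 and 3.5 remain true when a nonnegative source $f\in L_2(\Omega)$ is added to the control, which covers subharmonic obstacles from $D$. In Lemma 2.1 one then replaces $v$ by $-f$ on the contact set. Inequality (14) survives because $w=v+f+\delta q\ge v+\delta q$.

We have not determined the exact relation between $\varepsilon$ and $\delta$ that separates Theorems 5.2(i) and 5.3. The validity of the lower bound for powers $2\le p<5/2$ also remains open.
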